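# Database-friendly Projections with Exponentially Small Distortion

Claude

*Autonomous unpublished manuscript*

Achlioptas showed that the projection matrix of a Johnson–Lindenstrauss embedding can have all its entries in $\{-1,0,+1\}$. We ask how *accurate* such a matrix can be if it is allowed to depend on the data. For a table of rank $r$, the known constructions need order $r/\epsilon^2$ output coordinates to preserve all lengths in the row space within $1\pm\epsilon$. We show that $O(r\log(1/\epsilon))$ coordinates suffice, however many attributes the table has. The matrix is built in one pass over the attributes and is accurate after each of them, and for this guarantee our bound is optimal. If only the final output must be accurate, $\Omega(r\sqrt{\log(1/\epsilon)})$ coordinates are still necessary. We also obtain a polylogarithmic dependence on $1/\epsilon$ with entries in $\{-1,+1\}$, and a polynomial-time construction with $O(r/\epsilon)$ coordinates.

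## 1. INTRODUCTION

A two-pan balance offers three choices for each weight: left, right, or off. The instrument is crude, yet its precision can grow exponentially with the number of weights, provided that one looks at the pans before placing the next.

This paper concerns a similar phenomenon in dimension reduction. Let $A$ be an $n\times d$ table whose rows are points and whose columns are attributes. Call a $d\times k$ matrix $R$ *ternary* if its entries lie in $\{-1,0,+1\}$. Each column of $AR$ is then obtained by adding some attributes, subtracting others and ignoring the rest. Achlioptas proved that these operations suffice for the lemma of Johnson and Lindenstrauss [13].

THEOREM 1.1 ([1]). *Let $\epsilon\in(0,1)$, $\beta>0$ and $k\ge(4+2\beta)(\epsilon^2/2-\epsilon^3/3)^{-1}\log n$. Let the entries of $R$ be independent and equal to $+1,0,-1$ with probabilities $1/6,2/3,1/6$. With probability at least $1-n^{-\beta}$, the map $x\mapsto\sqrt{3/k}\,xR$ preserves all squared distances between rows of $A$ within a factor $1\pm\epsilon$. The same holds for $x\mapsto xR/\sqrt k$ when the entries are uniform signs.*

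This is also the bound for Gaussian matrices, so in this comparison the small alphabet is free. For small $\epsilon$, however, the Gaussian matrix is the wrong competitor. If $A$ has rank $r$, a real matrix with $r$ columns preserves every distance exactly, while the bound of Theorem 1.1 keeps growing like $\epsilon^{-2}$. Is that growth the price of the alphabet, or only the price of not looking at the data?

To make the question precise, let $V\subseteq\mathbb R^d$ be a subspace, such as the row space of $A$. We say that $R$ is an *$\epsilon$-embedding* of $V$ with *scale* $s>0$ if

$$\Big|\tfrac1s\|xR\|^2-\|x\|^2\Big|\le\epsilon\|x\|^2\qquad\text{for all }x\in V.$$

Tables acquire attributes over time, and one would like a projection to remain usable while this happens. Write $x^{(i)}=(x_1,\dots,x_i,0,\dots,0)$. We call the embedding *incremental* if

$$\Big|\tfrac1s\|x^{(i)}R\|^2-\|x^{(i)}\|^2\Big|\le\epsilon\|x\|^2\qquad\text{for all }x\in V\text{ and all }i\le d.$$

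The identity matrix is exact, so we seek bounds on $k$ that do not depend on $d$.

### 1.1. Our contribution

Our main result is that the alphabet costs at most a logarithm. The matrix even keeps the proportions $1/6,2/3,1/6$ of Theorem 1.1.

THEOREM 1.2. *Let $V\subseteq\mathbb R^d$ have dimension $r$ and let $\epsilon\in(0,1)$. Let $k=6p$, where $p$ is any prime with*

$$p\ge r\log_2(96/\epsilon).$$

*Then $V$ has a ternary incremental $\epsilon$-embedding with $k$ columns and scale $k/3$. Each of its rows has exactly $k/6$ entries $+1$ and $k/6$ entries $-1$.*

By Bertrand's postulate we may take $k=O(r\log(2/\epsilon))$. The next theorem shows that this is the right order. It also shows that, incremental or not, ternary matrices fall behind real ones by an unbounded factor.

THEOREM 1.3. *There is an absolute constant $\epsilon_0>0$ such that, for all $r\ge3$ and $0<\epsilon\le\epsilon_0$, there are $r$-dimensional subspaces $V_a,V_b$ with the following properties.*

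*(a) Every ternary incremental $\epsilon$-embedding of $V_a$, with any scale, has $k\ge\frac1{20}r\log(1/\epsilon)$.*

*(b) Every ternary $\epsilon$-embedding of $V_b$, with any scale, has $k\ge\frac1{20}r\sqrt{\log(1/\epsilon)}$.*

The proof of Theorem 1.2 makes essential use of the zeros, and it does not give an efficient algorithm. Either drawback can be removed at some cost in dimension.

THEOREM 1.4. *For $\epsilon\le1/2$, every $r$-dimensional subspace has an $\epsilon$-embedding with entries in $\{-1,+1\}$, with $k=O(r^2\log^2(r/\epsilon))$ columns and scale $k$.*

THEOREM 1.5. *Let $\epsilon\in(0,1)$ and let $k\ge152\,r/\epsilon$ be a multiple of $3$. Given a table of rank $r$, a randomized algorithm using polynomially many arithmetic operations finds, with probability at least $2/3$, a ternary incremental $\epsilon$-embedding of its row space with $k$ columns.*

**One pass.** In Theorems 1.2 and 1.5, row $i$ of $R$ is drawn from a distribution determined by the current $n\times k$ output table. Attribute $i$ is then added to some output columns and subtracted from others. It is never consulted again.

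**Exact isometries.** Suppose that $A$ has integer entries in $[-b,b]$. For any two rows $u,v$, the error $\|(u-v)R\|^2-(k/3)\|u-v\|^2$ in Theorem 1.2 is an integer of absolute value at most $4db^2\epsilon k/3$. For $\epsilon=(2db)^{-C}$ with $C$ a large constant, it must vanish. So every such table has an *exact* scaled isometry given by $O(r\log(2db))$ ternary aggregates.

**Pointsets.** Theorem 1.2 embeds any $n$ points with $k=O(n\log(2/\epsilon))$. Conversely, take the origin and an orthonormal basis of $V_b$, so that $n=r+1$. By polarization, a linear map preserving their squared distances within $1\pm\epsilon$ is a $2r\epsilon$-embedding of their span. Hence $k=\Omega(n\sqrt{\log(1/\epsilon)})$ is necessary for sufficiently small $\epsilon\le n^{-2}$.

**What remains open.** For embeddings that need not be incremental, we locate the worst-case ratio $k/r$ only between $\sqrt{\log(1/\epsilon)}$ and $\log(1/\epsilon)$. We do not know whether the square in Theorem 1.4 is needed, nor whether Theorem 1.2 can be matched in polynomial time. All our upper bounds concern $k\ge r$.

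## 2. PREVIOUS WORK

For real matrices the worst-case dimension is now known. Jain [12] proved that $O(\min\{d,n,\epsilon^{-2}\log(2+\epsilon^2n)\})$ coordinates suffice for $n$ points, matching earlier lower bounds. For $\epsilon\le n^{-1/2}$ this is the order of the trivial isometric bound. Our question only arises once the entries are restricted.

For ternary matrices, the best bound independent of $d$ that we know of is $k=O(r/\epsilon^2)$. It follows from the tail bounds of [1] and a net argument, and much sparser random matrices also attain it [11]. Nelson and Nguyen [14] proved that every distribution chosen without seeing $V$ needs $k=\Omega(\min\{d,r/\epsilon^2\})$.

Earlier methods that do look at the data retain the factor $\epsilon^{-2}$. The derandomizations in [7, 6] use the points to reproduce the guarantee of a random matrix. Batson, Spielman and Srivastava [3] select $O(r/\epsilon^2)$ attributes and give them real weights.

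Our proofs combine three existing ideas.

[4, 15, 10, 9]: Among exponentially many colorings of a few linear forms, two must give almost equal values, and their difference is a good partial coloring. This is the method of Beck and Spencer. We use its Gaussian-measure version, due to Gluskin and Giannopoulos.

[8]: A dense family of sets cannot avoid a prescribed intersection size. We need the following case of the Frankl–Wilson theorem.

THEOREM 2.1 ([8]). *Let $p$ be prime. A family of $(2p-1)$-subsets of a $6p$-set, no two of which meet in exactly $p-1$ elements, has at most $\binom{6p}{p-1}$ members.*

[5, 2]: If some coloring lands in each symmetric convex set of large Gaussian measure, then the minimax theorem yields a single subgaussian distribution on colorings. This observation is due to Dadush, Garg, Lovett and Nikolov. For Theorem 1.5 we use the algorithm that grew out of it.

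THEOREM 2.2 ([2, Theorem 1.3]). *Given vectors $v_j$ of length at most $1$, a randomized polynomial-time algorithm outputs signs $\sigma_j$ such that $\mathbf E\exp(y\cdot\sum_j\sigma_jv_j)\le\exp(20\|y\|^2)$ for every $y$.*

## 3. SOME INTUITION

One might try to write a real isometry in binary and use one aggregate per digit. But the digits would then have to be recombined with exponentially varying weights. We need the plain Euclidean length of the aggregates to be correct.

Instead, we read $R$ by rows, where the analysis in [1] reads it by columns. Suppose that the first $i-1$ attributes of $x$ have been mapped to $y\in\mathbb R^k$. If the next row is $\rho$, then

$$\|y+x_i\rho\|^2=\|y\|^2+x_i^2\|\rho\|^2+2x_i\,(y\cdot\rho).$$

If $\rho$ has exactly $s$ nonzero entries, the last term is the only error. As $x$ ranges over $V$, the vector $y$ ranges over a subspace $W$ of dimension at most $r$. So we want $\rho$ to be nearly orthogonal to $W$.

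Project exponentially many $0/1$ vectors onto $W$. Many of them must land within about $2^{-ck/r}$ of one another, and the difference of any two of these is ternary and nearly orthogonal to $W$.

Two difficulties remain. First, the support of the difference must have size *exactly* $s$, since missing by one already causes a relative error $1/s$. Theorem 2.1 takes care of this. Second, the errors of $d$ steps must not accumulate. For this we make $\rho$ random, with even moments along $W$ dominated by those of a Gaussian of exponentially small variance.

## 4. PRELIMINARIES AND THE POLYNOMIAL-TIME CASE

### 4.1. Preliminaries

Logarithms are natural unless marked otherwise. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

Let $R$ be a random matrix with rows $\rho_1,\dots,\rho_d$, and put

$$W_i=\{x^{(i)}R:x\in V\}.$$

This subspace depends only on $\rho_1,\dots,\rho_i$, and $\dim W_i\le\dim V$. We call $R$ an *$(s,\eta)$-process for $V$* if, for every $i$, we always have $\|\rho_i\|^2=s$, and

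$$\mathbf E\big(\exp(y\cdot\rho_i)\mid\rho_1,\dots,\rho_{i-1}\big)\le\exp(\eta^2\|y\|^2/2)\qquad\text{for all }y\in W_{i-1}.\tag{1}$$

Its *effective dimension* is $D=s/\eta^2$. The following lemma, proved in Section 5, reduces all our upper bounds to making $D$ large.

LEMMA 4.1. *Let $\dim V\le r$ and $\epsilon\in(0,1)$. An $(s,\eta)$-process for $V$ with $D\ge128\,r/\epsilon^2$ is an incremental $\epsilon$-embedding with scale $s$, with probability at least $2/3$.*

### 4.2. The polynomial-time case

Independent uniform signs give $s=k$ and $\eta=1$, so $D=k$. As a first improvement, we raise $D$ to order $k^2/r$.

**Proof of Theorem 1.5.** Let $v_1,\dots,v_k$ be the orthogonal projections of the standard basis vectors onto $W_{i-1}$. Since $\sum_j\|v_j\|^2\le r$, the $k/3$ shortest of them have squared length at most $3r/(2k)$. Apply Theorem 2.2 to these vectors, rescaled. Let $\rho_i$ carry the resulting signs in their positions and zeros elsewhere.

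For $y\in W_{i-1}$ we have $y\cdot\rho_i=y\cdot\sum_j\rho_{ij}v_j$. So (1) holds with $\eta^2=60r/k$, and

$$D=\frac{k^2}{180\,r}\ge\frac{128\,r}{\epsilon^2}.$$

Lemma 4.1 applies. □

## 5. TAIL BOUNDS

To leading order, the exponent in the next bound is that of a Gaussian projection into $D$ dimensions.

LEMMA 5.1. *Let $R$ be an $(s,\eta)$-process for $V$, let $\alpha\in V$ be a unit vector, and put $M_i(\alpha)=\|\alpha^{(i)}R\|^2/s-\|\alpha^{(i)}\|^2$. For every $\epsilon>0$,*

$$\Pr\Big[\max_i|M_i(\alpha)|>\epsilon\Big]\le2\exp\Big(-\frac{D\epsilon^2}{4(1+2\epsilon)}\Big).$$

To make $D$ exponentially large we need one more lemma, whose proof occupies Section 6. Call a vector in $\{-1,0,+1\}^{6p}$ *balanced* if it has exactly $p$ entries $+1$ and $p$ entries $-1$.

LEMMA 5.2. *Let $p\ge2r$ be prime, and let $W\subseteq\mathbb R^{6p}$ be a subspace of dimension at most $r$. There is a random balanced vector $\rho$ such that, for all $y\in W$,*

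$$\mathbf E\exp(y\cdot\rho)\le\exp(\eta^2\|y\|^2/2),\qquad\text{where }\eta^2=288\cdot4^{-p/r}.$$

**Proof of Lemma 5.1.** Write $y_i=\alpha^{(i)}R$ and $t_i=\|\alpha^{(i)}\|^2$, so that $\|y_i\|^2=s(t_i+M_i)$. Since $\|\rho_i\|^2=s$,

$$M_i-M_{i-1}=2\alpha_i\,(y_{i-1}\cdot\rho_i)/s.$$

By (1), for every real $h$ the sequence

$$N_i=\exp\Big(hM_i-\frac{2h^2}{D}\sum_{j\le i}\alpha_j^2\,(t_{j-1}+M_{j-1})\Big)$$

is a nonnegative supermartingale with $N_0=1$.

Let $T$ be the first $i$ with $|M_i|>\epsilon$, or $T=d$ if there is none. Since $\sum_j\alpha_j^2t_{j-1}=\sum_{i<j}\alpha_i^2\alpha_j^2\le1/2$, the sum appearing in $N_T$ is at most $1/2+\epsilon$. Optional stopping gives $\mathbf EN_T\le1$. Hence, for $h>0$,

$$\Pr[M_T>\epsilon]\le\exp\big(-h\epsilon+h^2(1+2\epsilon)/D\big).$$

Take $h=D\epsilon/(2+4\epsilon)$. The same argument with $-h$ bounds $\Pr[M_T<-\epsilon]$. □

**Proof of Lemma 4.1.** The unit sphere of $V$ has a $1/4$-net of at most $9^r$ points. The largest absolute value of a quadratic form on the sphere is at most twice its largest absolute value on such a net. Each $M_i$ is a quadratic form in $\alpha$, so it suffices to apply Lemma 5.1 with $\epsilon/2$ at every net point. The total failure probability is at most

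$$2\cdot9^r\exp(-D\epsilon^2/32)\le2\,(9e^{-4})^r<1/3.\qquad\square$$

**Proof of Theorem 1.2.** Draw each $\rho_i$ from the distribution of Lemma 5.2 for $W=W_{i-1}$. This is a $(2p,\eta)$-process. Since $p\ge2r$ and $2^{p/r}\ge96/\epsilon$,

$$D=\frac{2p\cdot4^{p/r}}{288}\ge\frac{4r\cdot96^2}{288\,\epsilon^2}=\frac{128\,r}{\epsilon^2}.\tag{2}$$

Now apply Lemma 4.1. □

## 6. MOMENT BOUNDS

Fix $p,r,W$ as in Lemma 5.2. We may assume that $W\ne\{0\}$. Let $P$ be the orthogonal projection onto $W$, let $\gamma$ be the standard Gaussian measure on $W$, and put

$$\delta=3\cdot2^{-p/r}<1,\qquad\text{so that }\eta^2=32\delta^2.$$

LEMMA 6.1. *There is a symmetric random balanced vector $\rho$ such that, for every unit $\theta\in W$ and every $j\ge1$,*

$$\mathbf E(\theta\cdot\rho)^{2j}\le\eta^{2j}(2j-1)!!\,.$$

We deduce this from a statement about a single vector.

LEMMA 6.2. *If $K\subseteq W$ is closed, convex and symmetric, and $\gamma(K)\ge1/2$, then $P\rho\in2\delta K$ for some balanced $\rho$.*

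**Proof of Lemma 5.2.** Take $\rho$ from Lemma 6.1. The odd moments of $y\cdot\rho$ vanish, and its even moments are at most those of $N(0,\eta^2\|y\|^2)$. Sum the exponential series. □

**Proof of Lemma 6.1.** For a probability measure $\mu$ on the unit sphere of $W$, define

$$K_\mu=\Big\{z\in W:\int\exp\big((\theta\cdot z)^2/4\big)\,d\mu(\theta)\le3\Big\}.$$

This set is closed, convex and symmetric. The integral has mean $\sqrt2$ under $\gamma$, so Markov's inequality gives $\gamma(K_\mu)\ge1-\sqrt2/3>1/2$. By Lemma 6.2, for every $\mu$ some balanced $\rho$ satisfies

$$\int\exp\Big(\frac{(\theta\cdot\rho)^2}{16\delta^2}\Big)\,d\mu(\theta)\le3.$$

There are finitely many balanced vectors, the sphere is compact, and the integrand is continuous. By the minimax theorem there is therefore a distribution on balanced vectors under which

$$\mathbf E\exp\Big(\frac{(\theta\cdot\rho)^2}{16\delta^2}\Big)\le3\qquad\text{for every unit }\theta\in W.\tag{3}$$

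Multiplying $\rho$ by an independent uniform sign preserves (3) and makes $\rho$ symmetric. In the series expansion of (3), all terms are nonnegative and the constant term is $1$. Hence

$$\mathbf E(\theta\cdot\rho)^{2j}\le2\,j!\,(16\delta^2)^j\le(32\delta^2)^j(2j-1)!!\,.\qquad\square$$

**Proof of Lemma 6.2.** Let $S$ be a uniform $(2p-1)$-subset of $\{1,\dots,6p\}$, and put $z_S=P(\mathbf 1_S-\mathbf E\mathbf 1_S)$. With $q=(2p-1)/(6p)<1/3$, the covariance matrix of $\mathbf 1_S$ has largest eigenvalue

$$q(1-q)\frac{6p}{6p-1}\le\frac29\cdot\frac{12}{11}<\frac14.$$

Thus $\mathbf E\|z_S\|^2\le r/4$. Since $K$ is symmetric and $\delta<1$, for every $z\in W$ we have

$$\gamma(z+\delta K)=e^{-\|z\|^2/2}\int_{\delta K}\cosh(z\cdot x)\,d\gamma(x)\ge e^{-\|z\|^2/2}\,\delta^r\gamma(K).$$

Averaging over $S$ and using Jensen's inequality,

$$\mathbf E\,\gamma(z_S+\delta K)\ge\tfrac12e^{-r/8}\delta^r=\tfrac12(3e^{-1/8})^r\,2^{-p}>2^{-p}.$$

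So some point of $W$ lies in $z_S+\delta K$ for more than a $2^{-p}$ fraction of the sets $S$. On the other hand,

$$\binom{6p}{p-1}\Big/\binom{6p}{2p-1}=\prod_{j=p}^{2p-1}\frac{j}{6p-j+1}<2^{-p}.$$

By Theorem 2.1, two of these sets $S,S'$ meet in exactly $p-1$ elements. Then $\rho=\mathbf 1_S-\mathbf 1_{S'}$ is balanced, and

$$P\rho=z_S-z_{S'}\in\delta K-\delta K=2\delta K.\qquad\square$$

## 7. SIGN MATRICES

To do without zeros we manufacture them from the data. We group the attributes into blocks, each having a signed sum that almost vanishes on $V$. That sum then plays the part of zero.

Let $U$ be a $d\times r$ matrix whose columns form an orthonormal basis of $V$, and let $u_1,\dots,u_d$ be its rows. Every $x\in V$ has coordinates $x_i=z\cdot u_i$ for some $z$ with $\|z\|=\|x\|$, and $\sum_i\|u_i\|^2=r$. Put $\tau=\epsilon/8$, and let $m$ be the least power of two with

$$2^m>(1+2m/\tau)^r.\tag{4}$$

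Then $m>r$ and $m=O(r\log(r/\epsilon))$.

LEMMA 7.1. *Apart from a set $B_0$ of fewer than $m$ attributes, the attributes can be partitioned into blocks $B$ of size at most $m$, with sign vectors $\sigma_B\in\{-1,+1\}^B$, so that the vectors $e_B=\sum_{i\in B}\sigma_{B,i}u_i$ satisfy $\sum_B\|e_B\|^2\le\tau^2m$.*

**Proof.** Order the attributes by nondecreasing $\|u_i\|$. While at least $m$ remain, take the first $m$ of them, and let $\mu$ be the length of the last of these. Their $2^m$ subset sums lie in a ball of radius $m\mu$. By (4) and a comparison of volumes, two of the sums are within $\tau\mu$ of each other. Their difference defines a nonempty block with $\|e_B\|\le\tau\mu$, which we remove.

The attribute defining $\mu$ moves strictly forward in each round. Hence $\sum_B\|e_B\|^2\le\tau^2\sum_i\|u_i\|^2\le\tau^2m$. □

**Proof of Theorem 1.4.** Let $H$ be an $m\times m$ Hadamard matrix whose first row is all ones. For each block $B$, take $|B|$ columns of $H$ and multiply them by the signs $\sigma_B$. The resulting rows $h_{B,1},\dots,h_{B,m}\in\{-1,+1\}^B$ satisfy

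$$h_{B,1}=\sigma_B,\qquad\sum_{a=1}^m(h_{B,a}\cdot x_B)^2=m\|x_B\|^2.$$

For $x\in V$, let $x'$ be $x$ with the coordinates in $B_0$ deleted. Let $\tilde x$ list, *twice* each, the "virtual attributes" $h_{B,a}\cdot x_B$ for all blocks $B$ and all $2\le a\le m$. The vectors $\tilde x$ form a subspace $\tilde V$ of dimension at most $r$. For unit $x$,

$$\frac{\|\tilde x\|^2}{2m}=\|x'\|^2-\frac1m\sum_B(z\cdot e_B)^2\in\big[\|x'\|^2-\tau^2,\ \|x'\|^2\big].\tag{5}$$

Let $p$ be the least prime with $p\ge r\log_2(96/\tau)$, and put $\ell=4pm$. We run a process for $\tilde V$ with $\ell$ columns, in which the $2m-2$ rows belonging to any one block have disjoint supports.

When a row is due, the earlier rows of its block cover at most $2p(2m-3)=\ell-6p$ positions. Take the first $6p$ uncovered positions, and apply Lemma 5.2 to the restriction of $W_{i-1}$ to them. This gives a $(2p,\eta)$-process. By (2) and Lemma 4.1, some outcome $\tilde R$ is a $\tau$-embedding of $\tilde V$ with scale $2p$. With (5), this gives for unit $x$

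$$\Big|\tfrac1\ell\|\tilde x\tilde R\|^2-\|x'\|^2\Big|\le\tau+\tau^2,\qquad\tfrac1\ell\|\tilde x\tilde R\|^2\le1+\tau.\tag{6}$$

Now define a sign matrix $R'$ with $\ell$ columns by specifying column $j$ on the rows in each block $B$:

– If a row of $\tilde R$ belonging to $(B,a)$ has entry $\pm1$ in position $j$, use $\pm h_{B,a}$. There is at most one such row for the block.

– Otherwise use $\xi_{B,j}\sigma_B$, where $\xi_{B,j}$ is a sign to be chosen. This case occurs for exactly $4p$ values of $j$.

Then $x'R'=\tilde x\tilde R+zF$, where column $j$ of $F$ is the sum of $\xi_{B,j}e_B$ over the blocks in the second case. For independent uniform signs,

$$\mathbf E\|F\|_F^2=4p\sum_B\|e_B\|^2\le\tau^2\ell.$$

Fix signs with $\|F\|_F^2\le\tau^2\ell$. By (6), for every unit $x\in V$,

$$\Big|\tfrac1\ell\|x'R'\|^2-\|x'\|^2\Big|\le\tau+2\tau^2+2\tau\sqrt{1+\tau}\le\epsilon.$$

Finally, let $R_0$ consist of $|B_0|$ rows of $H$, each concatenated $4p$ times, so that $R_0R_0^{\mathsf T}=\ell I$. Listing $B_0$ last, put

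$$R=\begin{pmatrix}R'&R'\\R_0&-R_0\end{pmatrix}.$$

The parallelogram law gives $\|xR\|^2/(2\ell)=\|x'R'\|^2/\ell+\|x_{B_0}\|^2$. So $R$ is an $\epsilon$-embedding with scale $k=2\ell=8pm=O(r^2\log^2(r/\epsilon))$. □

## 8. LOWER BOUNDS

We show that a fixed matrix is so unlikely to embed a random subspace that a union bound over all ternary matrices succeeds. A ball of radius $t$ in $\mathbb R^N$ has volume at most $(2\pi et^2/N)^{N/2}$. Hence a random vector $X\in\mathbb R^N$ with density at most $(2\pi v)^{-N/2}$ satisfies, for every $x_0$,

$$\Pr[\|X-x_0\|\le t]\le\Big(\frac{et^2}{vN}\Big)^{N/2}.\tag{7}$$

**Proof of Theorem 1.3.** Put $L=\log(1/\epsilon)$. Let $k=\lfloor rL/20\rfloor$ for part (a), and $k=\lfloor r\sqrt L/20\rfloor$ for part (b). For small $\epsilon_0$ we have $k\ge r$. Since zero columns can be appended, it suffices to rule out embeddings with exactly $k$ columns. Below, $C$ denotes absolute constants.

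Let $G$ be a $4k\times(r-1)$ standard Gaussian matrix. Let $V\subseteq\mathbb R^{4k+1}$ be spanned by the columns of $G$, each padded with a zero, and by the last coordinate vector. Almost surely $\dim V=r$. The standard bound $\mathbf E\|G\|\le\sqrt{4k}+\sqrt r\le3\sqrt k$ shows that $\|G\|\le6\sqrt k$ with probability at least $1/2$.

Suppose that $V$ has a ternary $\epsilon$-embedding with scale $s'$. Let $s$ be the number of nonzero entries in its last row. Testing the last coordinate vector gives $|s/s'-1|\le\epsilon$, so $1\le s\le k$. Changing the scale to $s$ raises the error, on every prefix for which it is guaranteed, to at most $\epsilon+\epsilon(1+\epsilon)/(1-\epsilon)\le4\epsilon$.

Let $R$ consist of the first $4k$ rows, and put $Q=RR^{\mathsf T}/s-I$. If $\|G\|\le6\sqrt k$, then

$$\|G^{\mathsf T}QG\|\le144\,\epsilon k.\tag{8}$$

There are at most $k\,3^{4k^2}\le e^{5k^2}$ possible matrices $Q$. Each acts as $-I$ on some subspace $Z$ of dimension $3k$, because $R$ has rank at most $k$. We now fix $Q$ and bound the probability that it serves $G$.

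*Part (a).* For an incremental embedding, (8) also holds for each $Q_i$, the matrix obtained from $Q$ by zeroing everything outside its leading $i\times i$ corner. Write $Q=\Lambda+\Lambda^{\mathsf T}$ with $\Lambda$ lower triangular. Let $g_i$ and $w_i$ be the $i$th rows of $G$ and $\Lambda G$. Then

$$G^{\mathsf T}(Q_i-Q_{i-1})G=g_i^{\mathsf T}w_i+w_i^{\mathsf T}g_i.$$

The right side has norm at least $\|g_i\|\|w_i\|$, so $\|g_i\|\|w_i\|\le288\,\epsilon k$.

By (7), the probability that $\|g_i\|^2\le\epsilon(r-1)$ for some $i$ is at most $4k(e\epsilon)^{(r-1)/2}$. This event does not depend on $Q$, and for small $\epsilon_0$ its probability is below $1/4$, uniformly in $r\ge3$. Outside it we obtain

$$\|\Lambda G\|_F^2\le C\epsilon k^3/r.\tag{9}$$

Every unit column vector $v\in Z$ has $v^{\mathsf T}\Lambda v=-1/2$. So $\Lambda$ has at least $3k$ singular values of size at least $1/2$. Thus $4\|\Lambda G\|_F^2$ stochastically dominates a chi-square variable with $3k(r-1)$ degrees of freedom. By (7), for small $\epsilon_0$ the probability of (9) is at most

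$$\big(C\epsilon k^2/r^2\big)^{3k(r-1)/2}\le e^{-krL/2}.$$

Here we used $C\epsilon L^2\le\sqrt\epsilon$ and $3(r-1)/2\ge r$. The union bound over $Q$ gives

$$e^{5k^2-krL/2}\le e^{-krL/4}<1/4.$$

The three excluded events have total probability less than $1$, so some $G$ admits no incremental embedding.

*Part (b).* Put $q=\lfloor(r-1)/2\rfloor$, so that $r/4\le q\le k/2$. Let $G_1,G_2$ be disjoint sets of $q$ columns of $G$. Then (8) implies

$$\|G_1^{\mathsf T}QG_2\|_F\le144\,\epsilon k\sqrt q.\tag{10}$$

Both $Z$ and $Z^\perp$ are invariant under $Q$. Decomposing along them gives $G_1^{\mathsf T}QG_2=-X^{\mathsf T}Y+M$, where $X,Y$ are $3k\times q$ standard Gaussian matrices and $X,Y,M$ are independent.

Given $X$, the density of $X^{\mathsf T}Y$ is at most $(2\pi)^{-q^2/2}\det(X^{\mathsf T}X)^{-q/2}$. By Gram–Schmidt, the determinant is a product of independent variables $\chi^2(\nu)$ with $\nu=3k,\dots,3k-q+1$. For each of them,

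$$\mathbf E\,\chi^2(\nu)^{-q/2}\le\big(\mathbf E\,\chi^2(\nu)^{-q}\big)^{1/2}=\prod_{j=1}^q(\nu-2j)^{-1/2}\le k^{-q/2}.$$

So $X^{\mathsf T}Y$ has density at most $(2\pi k)^{-q^2/2}$. Conditioning on $M$ and applying (7), for small $\epsilon_0$ the probability of (10) is at most

$$(C\epsilon^2k/q)^{q^2/2}\le\epsilon^{q^2/2}\le e^{-r^2L/32}.$$

Since $5k^2\le r^2L/80$, the union bound over $Q$ is less than $1/2$. Hence some $G$ with $\|G\|\le6\sqrt k$ admits no embedding. □

## REFERENCES

1. Dimitris Achlioptas, *Database-friendly random projections: Johnson–Lindenstrauss with binary coins*, J. Comput. System Sci. **66** (2003), 671–687.
2. Nikhil Bansal, Daniel Dadush, Shashwat Garg, and Shachar Lovett, *The Gram–Schmidt walk: a cure for the Banaszczyk blues*, STOC 2018; arXiv:1708.01079.
3. Joshua Batson, Daniel Spielman, and Nikhil Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput. **41** (2012), 1704–1721.
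4. József Beck, *Roth's estimate of the discrepancy of integer sequences is nearly sharp*, Combinatorica **1** (1981), 319–325.
5. Daniel Dadush, Shashwat Garg, Shachar Lovett, and Aleksandar Nikolov, *Towards a constructive version of Banaszczyk's vector balancing theorem*, APPROX/RANDOM 2016.
6. Daniel Dadush, Cristóbal Guzmán, and Neil Olver, *Fast, deterministic and sparse dimensionality reduction*, SODA 2018.
7. Lars Engebretsen, Piotr Indyk, and Ryan O'Donnell, *Derandomized dimensionality reduction with applications*, SODA 2002.
8. Peter Frankl and Richard M. Wilson, *Intersection theorems with geometric consequences*, Combinatorica **1** (1981), 357–368.
9. Apostolos Giannopoulos, *On some vector balancing problems*, Studia Math. **122** (1997), 225–234.
10. Efim Gluskin, *Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces*, Math. USSR-Sb. **64** (1989), 85–96.
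11. Diar Heidary, *SparseStack is an optimal oblivious subspace embedding*, arXiv:2609.02978, 2026.
12. Vishesh Jain, *The sharp dimension bound in the Johnson–Lindenstrauss lemma*, arXiv:2608.13782, 2026.
13. William B. Johnson and Joram Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemp. Math. **26** (1984), 189–206.
14. Jelani Nelson and Huy L. Nguyen, *Lower bounds for oblivious subspace embeddings*, ICALP 2014; arXiv:1308.3280.
15. Joel Spencer, *Six standard deviations suffice*, Trans. Amer. Math. Soc. **289** (1985), 679–706.
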